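\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\econv}{\epsilon_{\mathrm{conv}}}

\title{Provable Attribute Conversion\\ via a Reversed Coupling Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional autoencoder changes an attribute of a signal by decoding the signal's code under a new condition. Svirsky, Lindenbaum and Shaham proved that this works when the content is discrete with distinct probabilities: perfect reconstruction and an attribute-independent code give exact conversion, and approximate versions of the two give an explicit error bound. We give a simpler proof of both guarantees, with no additional assumption and no loss in the constants. Their two identifiability arguments are replaced by one line, obtained by running the usual proof of the coupling inequality backwards. The same line gives the optimal coefficient of the dependence term at zero reconstruction error, for every prior. For almost every prior, it also gives an error bound that does not require the observations to be separated.
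\end{abstract}

\section{Introduction}

A voice conversion system should change who is speaking and leave unchanged what is said. A common design trains an encoder to discard the speaker, and trains a decoder to rebuild the utterance from the code and a speaker label. Training never shows the model the same content in two voices. It is therefore not obvious that the encoder assigns that content the same code in both.

\citet{svirsky2025} showed that it must, provided that different contents have different probabilities. They prove exact conversion for an ideal model (their Corollary~1) and a robust error bound for an imperfect one (their Proposition~2). In both results, the hypothesis says that two random codes have nearly the same \emph{distribution}, and the difficulty is to conclude that they usually have the same \emph{value}.

The opposite implication is the classical coupling inequality. For discrete variables $Z,Z'$, it is proved by summing
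\[
|P(A)-P(B)|\le P(A\triangle B)
\]
over the events $A=\{Z=z\}$ and $B=\{Z'=z\}$, where $\triangle$ is the symmetric difference. Our observation is that, for an autoencoder, each term can be reversed. Accurate reconstruction makes each of these events contain at most one content value. On such events, distinct probabilities say precisely that the displayed inequality holds backwards, up to a constant. Summing gives both guarantees.

We work in the model of \citet{svirsky2025}. A hidden content $\Sb\in\mathbb S$ and an observed condition $\Cb\in\mathbb C$ are independent. The signal is $\Xb=f(\Sb,\Cb)$, where $f$ is an injective map into a Euclidean space. Given $f(s,c)$ and a target condition $c'$, the task is to produce $f(s,c')$.

\section{Related Work}

One line of work analyzes autoencoders with information-theoretic tools. \citet{qian2019} obtain asymptotic conversion in distribution from a bottleneck of suitable width. \citet{shaham2022} show that reconstruction and independence recover the content up to an entropy-preserving transformation. That conclusion still allows the labeling of contents to vary with the condition.

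The closest work is \citet{svirsky2025}, whose results we reprove. Their identifiability argument takes a content whose code changes with the condition and looks for the content that inherits this code. It is carried out twice: by contradiction for the exact result, and quantitatively in Step~2 of their four-step proof of the error bound. The second version converts an additive probability gap into a bound on the mass of each affected content, and then compares the sum over those contents with total variation. \citet[Corollary~3]{simai2026} prove exact conversion from the absence of measure-preserving relabelings of the content. Their results for imperfect models concern retention of content rather than conversion error. We know of no proof of the robust bound other than the original one.

Our tools are classical. For the coupling inequality, see \citet[Proposition~4.2]{georgii1999}. Recognizing a relabeled symbol by its probability is frequency analysis, the standard attack on substitution ciphers; see \citet{lacharite2015} for a modern account. A likelihood ratio that stays away from one is also well known to force a large total variation distance \citep[e.g.,][Theorem~2]{sason2015}, and Lemma~\ref{lem:reverse} is an estimate of this kind. None of these results is invoked in our proofs.

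In contrast to the earlier conversion proofs, ours constructs no correspondence between contents under different conditions. It sums an inequality about the prior alone, and the two sides of the sum are exactly the two quantities to be compared. We retain three routine observations from \citet{svirsky2025}, each proved where it is used: accurate reconstruction prevents collisions, two laws close to a third are close to each other, and a Lipschitz decoder turns code error into output error.

\section{General Framework}
\label{sec:framework}

Let $e$ be a deterministic encoder with values in $\mathbb R^K$, let $d$ be a decoder, and put $\hat\Sb=e(\Xb)$. All maps are measurable and all norms are Euclidean. The code of content $s$ under condition $c$, and the error of converting it to $c'$, are
\[
T_c(s):=e(f(s,c)),\qquad
\econv(s,c,c'):=\|f(s,c')-d(T_c(s),c')\|^2 .
\]
Write $P$ for the law of $\Sb$, $Q$ for the law of $\hat\Sb$, and $Q_c$ for the law of $T_c(\Sb)$. Since $\Sb$ and $\Cb$ are independent, $Q_c$ is the conditional law of $\hat\Sb$ given $\Cb=c$.

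We follow two conventions of \citet{svirsky2025}. First,
\[
\TV(\mu,\nu):=\tfrac12\sum_z|\mu(\{z\})-\nu(\{z\})|.
\]
Second, $\mathbb C$ denotes the set of admissible conditions. Independence of $\hat\Sb$ and $\Cb$ is read as $Q_c=Q$ for all $c\in\mathbb C$, a null set of conditions being discarded if $\Cb$ is not discrete.

\section{Theoretical Analysis}

The six assumptions below are those of \citet{svirsky2025}, with the same numbering.

\subsection{Exact Conversion}

We begin with an ideal model and two assumptions on the prior.

\begin{assumption}[\textbf{Ideal Model}]
\label{as:ideal}
For all $s\in\mathbb S$ and $c\in\mathbb C$, we have $d(T_c(s),c)=f(s,c)$ and $Q_c=Q$.
\end{assumption}

\begin{assumption}[\textbf{Finite Content}]
\label{as:finite}
$\mathbb S=\{s_1,\dots,s_M\}$ with $M\ge2$, and each $p_i:=P(\{s_i\})$ is positive.
\end{assumption}

\begin{assumption}[\textbf{Distinct Probabilities}]
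\label{as:distinct}
$\Delta_p:=\min_{i\ne j}|p_i-p_j|>0$.
\end{assumption}

It is convenient to measure the gaps in relative terms. With $p_{\max}:=\max_ip_i$, define the \emph{relative margin}
\begin{equation}
\label{eq:kappa}
\kappa:=\min_{i\ne j}\frac{|p_i-p_j|}{p_i+p_j},
\qquad\text{so that}\qquad
\frac{\Delta_p}{2p_{\max}}\le\kappa\le1 .
\end{equation}
The following lemma is the only one we need.

\begin{lemma}[\textbf{Reversed Coupling Inequality}]
\label{lem:reverse}
Under Assumptions~\ref{as:finite} and~\ref{as:distinct}, let $T,T':\mathbb S\to\mathbb R^K$ be injective, and let $\mu,\mu'$ be the laws of $T(\Sb),T'(\Sb)$. Then
\[
\kappa\,P(T\ne T')\le\TV(\mu,\mu').
\]
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. The case $\mu=\mu'$ gives the next proposition, which comprises Lemma~1, Proposition~1 and Corollary~1 of \citet{svirsky2025}. It is proved in Appendix~\ref{app:exact}.

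\begin{proposition}[\textbf{Exact Conversion}]
\label{prop:exact}
Under Assumptions~\ref{as:ideal}--\ref{as:distinct}, all the maps $T_c$ equal one bijection $T:\mathbb S\to\operatorname{supp}(\hat\Sb)$. For all $z\in\operatorname{supp}(\hat\Sb)$, $s\in\mathbb S$ and $c,c'\in\mathbb C$,
\[
d(z,c')=f(T^{-1}(z),c')
\qquad\text{and}\qquad
d(e(f(s,c)),c')=f(s,c').
\]
\end{proposition}

\subsection{Approximate Training Implies Approximate Conversion}

We now replace Assumption~\ref{as:ideal} by three quantitative conditions.

\begin{assumption}[\textbf{Bounded Reconstruction Error}]
\label{as:rec}
$\|d(T_c(s),c)-f(s,c)\|^2\le\epsilon$ for all $s\in\mathbb S$ and $c\in\mathbb C$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz Decoder}]
\label{as:lip}
For each $c\in\mathbb C$, the map $d(\cdot,c)$ is $L$-Lipschitz on the set of codes $e(f(\mathbb S\times\mathbb C))$.
\end{assumption}

\begin{assumption}[\textbf{Separation and Weak Dependence}]
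\label{as:dep}
The following hold:
\begin{enumerate}
\item[(a)] $\gamma_X:=\inf_{c,\,i\ne j}\|f(s_i,c)-f(s_j,c)\|>2\sqrt\epsilon$;
\item[(b)] $\TV(Q_c,Q)\le\delta$ for every $c\in\mathbb C$;
\item[(c)] $D_{\hat S}:=\sup_{s,c,c'}\|T_c(s)-T_{c'}(s)\|<\infty$.
\end{enumerate}
\end{assumption}

Part~(a) combines the two original requirements $\gamma_X>0$ and $\epsilon<\gamma_X^2/4$.

\begin{proposition}[\textbf{Robust Conversion}]
\label{prop:robust}
Under Assumptions~\ref{as:finite}--\ref{as:dep}, for all $c,c'\in\mathbb C$,
\begin{equation}
\label{eq:sharp}
\sqrt{\mathbb E_{\Sb}[\econv(\Sb,c,c')]}\le\sqrt\epsilon+LD_{\hat S}\sqrt{2\delta/\kappa}.
\end{equation}
In particular,
\begin{equation}
\label{eq:original}
\mathbb E_{\Sb}[\econv(\Sb,c,c')]\le2\epsilon+\frac{8L^2D_{\hat S}^2\,p_{\max}}{\Delta_p}\,\delta .
\end{equation}
\end{proposition}

\begin{corollary}[\textbf{Categorical Codes}]
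\label{cor:simplex}
If, in addition, every code is a probability vector, then
$\mathbb E_{\Sb}[\econv]\le2\epsilon+16L^2p_{\max}\delta/\Delta_p$.
\end{corollary}

Inequality~\eqref{eq:original} and Corollary~\ref{cor:simplex} are Proposition~2 and Corollary~2 of \citet{svirsky2025}. We prove them in Appendices~\ref{app:robust} and~\ref{app:simplex}.

\subsection{The Role of the Margin}

The argument has two by-products, which are not needed for the results above. The first is that $\kappa$ is exactly the quantity that governs sensitivity to dependence.

\begin{proposition}[\textbf{Optimality}]
\label{prop:optimal}
For every prior satisfying Assumptions~\ref{as:finite} and~\ref{as:distinct}, there is a model satisfying Assumptions~\ref{as:rec}--\ref{as:dep}, with $\epsilon=0$, for which the two sides of~\eqref{eq:sharp} are equal and positive.
\end{proposition}

For example, the Zipf prior $p_m\propto1/m$ has $1/\kappa=2M-1$, whereas $2p_{\max}/\Delta_p=2M(M-1)$. The worst-case amplification of $\delta$ is thus linear in the number of contents, although the coefficient in~\eqref{eq:original} is quadratic.

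The second by-product uses the fact that the summation makes no use of injectivity, which serves only to determine the constant.

\begin{proposition}[\textbf{Conversion Without Separation}]
\label{prop:generic}
Suppose that distinct subsets of $\mathbb S$ have distinct probabilities, as is the case for Lebesgue-almost every prior. Then~\eqref{eq:sharp} holds without Assumption~\ref{as:dep}(a) if $\kappa$ is replaced by
\[
\kappa_*:=\min_{A,B\subseteq\mathbb S,\ A\ne B}\frac{|P(A)-P(B)|}{P(A\triangle B)}>0 .
\]
\end{proposition}

This covers encoders that merge similar contents, at the price that $\kappa_*$ may be much smaller than $\kappa$. Both propositions are proved in Appendix~\ref{app:extra}.

\section{Conclusion}

Exact and robust conversion follow from one fact: when reconstruction is accurate and the contents have distinct probabilities, the coupling inequality for the codes can be reversed term by term. This removes the need for separate identifiability arguments and identifies the best constant. As in the original work, the guarantees concern population quantities and a finite content variable independent of the attribute. We make no claim about whether a given training procedure meets these assumptions.

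\appendix

\section{Proof of Lemma~\ref{lem:reverse}}
\label{app:lemma}

\begin{proof}
If $A,B\subseteq\mathbb S$ have at most one element each, then
\begin{equation}
\label{eq:sets}
\kappa\,P(A\triangle B)\le|P(A)-P(B)|.
\end{equation}
For two different singletons this is the definition of $\kappa$. Otherwise one set contains the other, and it follows from $\kappa\le1$.

Put $A_z=\{s:T(s)=z\}$ and $B_z=\{s:T'(s)=z\}$. A content $s$ lies in $A_z\triangle B_z$ for exactly two values of $z$ if $T(s)\ne T'(s)$, and for none otherwise. Summing~\eqref{eq:sets} over $z$ therefore gives
\begin{equation}
\label{eq:sum}
2\kappa\,P(T\ne T')=\kappa\sum_zP(A_z\triangle B_z)\le\sum_z|P(A_z)-P(B_z)|=2\TV(\mu,\mu').
\end{equation}
\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

\begin{proof}
Each $T_c$ is injective, because $d(T_c(s),c)=f(s,c)$ determines $s$. Since $Q_c=Q_{c'}$ and every content has positive probability, Lemma~\ref{lem:reverse} gives $T_c=T_{c'}=:T$. Thus $\hat\Sb=T(\Sb)$, and $T$ is a bijection onto $\operatorname{supp}(\hat\Sb)$. Reconstruction under $c'$ now reads $d(T(s),c')=f(s,c')$, which is both of the claimed identities.
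\end{proof}

A reader interested only in the exact case can bypass the lemma by frequency analysis. By injectivity, the atoms of $Q=Q_c$ are the points $T_c(s_i)$, with the distinct masses $p_i$. So $T_c(s_i)$ is \emph{the unique point of $Q$-mass $p_i$}, and this description does not involve $c$.

\section{Proof of Proposition~\ref{prop:robust}}
\label{app:robust}

\begin{proof}
If $T_c(s)=T_c(t)=z$, then $f(s,c)$ and $f(t,c)$ both lie within $\sqrt\epsilon$ of $d(z,c)$, so $s=t$ by Assumption~\ref{as:dep}(a). Hence every $T_c$ is injective, and Lemma~\ref{lem:reverse} gives
\begin{equation}
\label{eq:disagree}
\kappa\,P(T_c\ne T_{c'})\le\TV(Q_c,Q_{c'})\le\TV(Q_c,Q)+\TV(Q,Q_{c'})\le2\delta .
\end{equation}
The triangle inequality through $d(T_{c'}(s),c')$, with Assumptions~\ref{as:rec}, \ref{as:lip} and~\ref{as:dep}(c), gives for every $s$
\[
\|f(s,c')-d(T_c(s),c')\|\le\sqrt\epsilon+LD_{\hat S}\,\mathbf 1\{T_c(s)\ne T_{c'}(s)\}.
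\]
Taking $L^2(P)$ norms and using~\eqref{eq:disagree} proves~\eqref{eq:sharp}. Squaring, with $(a+b)^2\le2a^2+2b^2$ and $1/\kappa\le2p_{\max}/\Delta_p$, proves~\eqref{eq:original}.
\end{proof}

\section{Proof of Corollary~\ref{cor:simplex}}
\label{app:simplex}

\begin{proof}
Probability vectors $u,v$ satisfy $\sum_k(u_k-v_k)^2\le\sum_k|u_k-v_k|\le2$. So $D_{\hat S}^2\le2$ in~\eqref{eq:original}.
\end{proof}

\section{Proofs of Propositions~\ref{prop:optimal} and~\ref{prop:generic}}
\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Let $i,j$ attain the minimum in~\eqref{eq:kappa}, let $\tau$ be the transposition of $i$ and $j$, and let $u_1,\dots,u_M$ be the standard basis of $\mathbb R^M$. Take $\Cb$ uniform on $\{0,1\}$ and set
\[
f(s_m,0)=(u_m,0),\qquad f(s_m,1)=(u_{\tau(m)},1),\qquad e((z,c))=z,\qquad d(z,c)=(z,c).
\]
The map $f$ is injective and $Q=(Q_0+Q_1)/2$. The assumptions hold with $\epsilon=0$, $L=1$, $\gamma_X=D_{\hat S}=\sqrt2$ and $\delta=|p_i-p_j|/2$. Conversion from $0$ to $1$ has squared error $2$ at $s_i$ and $s_j$, and no error elsewhere. Therefore
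\[
\mathbb E_{\Sb}[\econv(\Sb,0,1)]=2(p_i+p_j)=L^2D_{\hat S}^2\cdot2\delta/\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
With $\kappa_*$ in place of $\kappa$, inequality~\eqref{eq:sets} holds for all subsets $A,B$, so~\eqref{eq:sum} holds for arbitrary maps $T,T'$. Appendix~\ref{app:robust} uses Assumption~\ref{as:dep}(a) only to obtain injectivity, and the rest of its proof of~\eqref{eq:sharp} is unchanged. Finally, each of the finitely many equations $P(A)=P(B)$ with $A\ne B$ is a nonzero homogeneous linear equation in $(p_1,\dots,p_M)$, and so defines a null subset of the simplex.
\end{proof}

\end{document}
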